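# The Best Efficiency of Newton-PCG Methods with a Fixed Incomplete Factorization Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Xue, Zhang and Zhong showed that reusing a Cholesky factorization as a preconditioner raises the guaranteed Brent efficiency of Newton's method by a factor asymptotic to $\log_2 n$. They left other preconditioners open. We determine the best guarantee for deterministic Newton-PCG algorithms that use one fixed incomplete Cholesky, SSOR or banded rule, with any ordering, fill pattern and reuse schedule. Arithmetic is exact and derivative evaluations are free. For dense Hessians, their factor can be improved by at most an additive constant. When the Hessian at the solution has the pattern of a $d$-dimensional grid, the best efficiency has order $n^{-3/2}\ln n$ for $d=2$, $n^{-2}\ln n$ for $d=3$, and $n^{-2}$ for $d\ge4$. The main tool is a sharp trade-off, for almost every grid matrix, between the work of an incomplete factorization and the number of distinct eigenvalues it leaves.

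**Mathematics Subject Classification:** 90C30, 65K05, 65F08, 65F50.

**Key words:** Efficiency coefficient, Incomplete Cholesky factorization, Lower bound, Nested dissection, Preconditioned conjugate gradient method.

## 1. Introduction

Consider the local solution of

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

by Newton-PCG methods, in which each Newton equation is treated by preconditioned conjugate gradient (PCG) subiterations.

Building on [3], Deng, Xue, Zhang and Zhong [4] analyzed an algorithm, CF-PCG, that keeps a complete Cholesky factorization as the preconditioner for several steps. With free derivative evaluations, their lower bounds for the Brent efficiency [1] of Newton's method and of CF-PCG are

$$v_N=\frac{\ln 2}{Q_D},\qquad v^*=\max_{\sigma=0,1,\dots}\frac{\ln(2+\sigma)}{Q_D+\sigma(2n^2+6n+2)}, \tag{1.2}$$

where $Q_D=n^3/6+O(n^2)$. They proved that $v^*/v_N\sim\log_2n$. Their introduction names SSOR, incomplete Cholesky and banded preconditioners, and their last paragraph proposes an efficiency analysis of other preconditioners as future work.

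We carry out that analysis for a family containing all three types. Since these preconditioners are mostly applied to sparse matrices, we fix a graph $G$ on $\{1,\dots,n\}$. Let $\mathcal S(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For the solution $x^*$ and a constant $L\ge1$, the assumptions are as follows.

ASSUMPTION (A1): $\nabla^2f$ is $L$-Lipschitz on the unit ball about $x^*$.

ASSUMPTION (A2): $L^{-1}I\preceq\nabla^2f(x^*)\preceq LI$.

ASSUMPTION (A3): $\nabla^2f(x^*)\in\mathcal S(G)$.

For the complete graph, (A3) is void and we are in the setting of [4]. Theorem 5.2 gives the best efficiency that can be guaranteed with one fixed rule from the family:

| Graph | Best efficiency | Attained by |
|---|---|---|
| complete | $v^*+O(v_N)$ | reused Cholesky factor |
| grid, $d=2$ | $\Theta(n^{-3/2}\ln n)$ | reused nested dissection factor |
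| grid, $d=3$ | $\Theta(n^{-2}\ln n)$ | reused nested dissection factor |
| grid, $d\ge4$ | $\Theta(n^{-2})$ | diagonal preconditioner |

Our hard functions have Hessians in $\mathcal S(G)$ at $x^*$ and at every iterate, but not at every point.

The closest earlier results are the lower bounds for complete elimination of George [7], Hoffman, Martin and Rose [9], and Lipton, Rose and Tarjan [11]. They show that nested dissection has optimal order on grids, but they do not apply once fill is discarded. Theorem 4.6 extends these grid bounds to incomplete elimination. In the plane, for example, an incomplete factorization with work $F$, where $n\le F\le cn^{3/2}$, leaves $\Omega(n^2/F)$ distinct eigenvalues for almost every matrix. This order is sharp, and we know of no earlier bound of this kind.

The classical analyses of incomplete factorizations [8, 12, 13] concern existence and conditioning, and [15] compares them with direct methods experimentally. Recent lower bounds for matrix-vector products [5] and for infrequent Hessian evaluations [16, 17] count oracle calls. They do not limit the arithmetic of a method that knows the whole Hessian at every iterate.

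Section 2 sets up the algorithmic model. Section 3 bounds its efficiency in terms of the number of distinct eigenvalues, and Section 4 estimates that number. Section 5 combines the two.

## 2. The Algorithmic Model

DEFINITION 2.1. A *rule* consists of:

- an ordering $\prec$ of the vertices;
- a set $P$ of pairs, the retained positions;
- a set $T$ of triples, the performed updates, each having its three pairs in $P$;
- real parameters $\omega,\theta_1,\theta_2$.

For $A=(a_{ij})\in\mathcal S(G)$, define symmetric quantities $u_{ij},r_{ij}$ $(i\ne j)$ and pivots $\delta_i$ recursively. Put $u_{ij}=0$ if $\{i,j\}\notin P$, and

$$u_{ij}=\omega a_{ij}-\sum_{m\prec i,j;\ \{m,i,j\}\in T}\frac{u_{mi}u_{mj}}{\delta_m}\qquad\text{if }\{i,j\}\in P, \tag{2.1}$$

$$r_{ij}=\omega a_{ij}-\sum_{m\prec i,j}\frac{u_{mi}u_{mj}}{\delta_m}-u_{ij}, \tag{2.2}$$

$$\delta_i=a_{ii}-\theta_1\sum_{m\prec i}\frac{u_{mi}^2}{\delta_m}+\theta_2\sum_{j\ne i}r_{ij}. \tag{2.3}$$

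Let $D=\operatorname{diag}(\delta_i)$, and let $U$ have entries $u_{ij}$ for $i\prec j$ and zeros elsewhere. The preconditioner is

$$M(A)=(D+U)^TD^{-1}(D+U). \tag{2.4}$$

We call $A$ *admissible* if it is positive definite and all pivots are positive. In that case $N(A)$ denotes the number of distinct eigenvalues of $M(A)^{-1}A$.

The map $M$ is rational and $M(I)=I$, so all matrices in $\mathcal S(G)$ near $I$ are admissible. Also $M(A)_{ij}=\omega a_{ij}-r_{ij}$ for $i\ne j$.

Take $\omega=\theta_1=1$ and $\theta_2=0$, and let $T$ consist of all triangles of $P$. This is incomplete Cholesky factorization with pattern $P$ [13]. It includes the diagonal, block Jacobi, banded and complete factorizations. Changing $\theta_2$ to $1$ gives the modified factorization [8], and taking $\omega<1$ gives the shifted one [12]. SSOR, up to a scalar factor, has $P$ equal to the edge set of $G$, $T=\emptyset$ and $\theta_1=\theta_2=0$.

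ALGORITHM IF-PCG (for a fixed rule)

Step 0. Choose $x^0$ and set $k=0$.

Step 1. Evaluate $\nabla f(x^k)$ and $\nabla^2f(x^k)$. Stop if the gradient vanishes.

Step 2. Either keep the preconditioner $B$, or rebuild it as $B=M(H)$, where $H$ is the part of $\nabla^2f(x^k)$ in $\mathcal S(G)$. For $k=0$, build it.

Step 3. Starting from zero, perform $l_k\ge1$ PCG subiterations with preconditioner $B$ on $\nabla^2f(x^k)s=-\nabla f(x^k)$. Call the result $s^k$.

Step 4. Set $x^{k+1}=x^k+s^k$, increase $k$, and go to Step 1.

An *algorithm of the model* is a rule together with a deterministic policy for Step 2 and for $l_k$. The policy may use all data obtained so far, at no cost. CF-PCG is included, since its Cholesky step equals one subiteration with a fresh complete factorization.

As in [4], we count multiplicative operations. Let $Q_F$ be the cost of a rebuild and $Q_I$ the cost of a subiteration. A Hessian-vector product is charged $n+2e(G)$, where $e(G)$ is the number of edges. This is its cost for a matrix in $\mathcal S(G)$. Our negative results use only

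$$Q_F\ge|T|,\qquad Q_I\ge n+2e(G)+2|P|. \tag{2.5}$$

For a complete or diagonal factorization, $Q_F=|T|+O(n+|P|)$ and $Q_I=2e(G)+2|P|+O(n)$. We measure the work and the size of a rule by

$$F=n+|T|,\qquad S=n+|P|.$$

## 3. The Efficiency Analysis of Algorithm IF-PCG

DEFINITION 3.1 ([1]). The *efficiency coefficient* of a run converging to $x^*$ is

$$\Gamma=\liminf_{k\to\infty}\frac{\ln(-\ln\|x^k-x^*\|)}{\text{cost of computing }x^1,\dots,x^k}.$$

We put $\Gamma=\infty$ if the run reaches $x^*$. An algorithm *guarantees* $v$ if for each $L$ there is $\epsilon>0$ such that it converges with $\Gamma\ge v$ whenever (A1)–(A3) hold and $\|x^0-x^*\|\le\epsilon$. Let $\Gamma^*(G)$ be the supremum of the values guaranteed by algorithms of the model.

The result of this section is Theorem 3.4, which rests on two lemmas.

LEMMA 3.2. *Let $\lambda_0,\dots,\lambda_\sigma\in(0,\Lambda]$ have mutual distances at least $g>0$. If $q$ is a polynomial of degree at most $\sigma$ with $q(0)=1$, then*

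$$\max_i|q(\lambda_i)|\ge\frac{(g/\Lambda)^\sigma}{\sigma+1}.$$

*Proof.* Lagrange interpolation gives $1=\sum_iq(\lambda_i)\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. □

LEMMA 3.3. *Let $B$ range over a compact set of positive definite matrices. There is $c>0$ with the following property. For every such $B$, every symmetric $A$ and every $\tau>0$, there is a diagonal $\Delta$ with $\|\Delta\|\le\tau$ such that the $n$ eigenvalues of $B^{-1}(A+\Delta)$ have mutual distances at least $c\tau$.*

*Proof.* After scaling, assume $B\succeq I$. Put $X=B^{-1/2}AB^{-1/2}$ and $w_i=B^{-1/2}e_i$. Then $\|w_i\|\le1$, and there is a uniform $\beta\in(0,1]$ with $\max_i|w_i^Tv|\ge\beta$ for every unit vector $v$. Adding $t$ to $a_{ii}$ adds $tw_iw_i^T$ to $X$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X$, and suppose that the first $m-1$ gaps are at least $g$. Initially $m=1$ and $g=\tau$. Choose $w=w_i$ with $|w^Tv|\ge\beta$, where $v$ is a unit eigenvector for $\lambda_m$. Put $t=g/4$ and $\lambda=\lambda_m+t\beta^2/2$. Exactly $m-1$ eigenvalues exceed $\lambda$, and

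$$t\,w^T(\lambda I-X)^{-1}w\ge2-\frac{t}{g-t}>1.$$

Hence $\det(\lambda I-X-tww^T)$ and $\det(\lambda I-X)$ have opposite signs. By interlacing, the $m$-th eigenvalue of $X+tww^T$ exceeds $\lambda$, while the next is at most $\lambda_m$. The earlier gaps shrink by at most $t$.

Thus the first $m$ gaps are now at least $g\beta^2/8$. Repeat with this value of $g$, up to $m=n-1$. The increments $t$ sum to less than $\tau$. □

The next proof modifies the function on shrinking neighborhoods while preserving the data already used. This device is classical in bounds on the order of iterations (see [2]).

THEOREM 3.4. *Fix an algorithm of the model and an admissible matrix $A$. Put*

$$v_1=\frac{\ln2}{N(A)\,Q_I},\qquad v_2=\max\left\{\max_{0\le\sigma<n}\frac{\ln(2+\sigma)}{Q_F+(\sigma+1)Q_I},\ \frac{\ln(n+1)}{nQ_I}\right\}. \tag{3.1}$$

*For every $\epsilon>0$ there are a strongly convex $f$ and a point $x^0$ with $\|x^0-x^*\|\le\epsilon$ such that:*

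1. *$\nabla^2f$ is $1$-Lipschitz and is everywhere within $\epsilon$ of $A$;*
2. *$\nabla^2f$ lies in $\mathcal S(G)$ at $x^*$ and at every iterate;*
3. *the iterates converge to $x^*$ with $\Gamma\le\min\{v_1,v_2\}$.*

*Proof.* We give one construction with two variants, one for each bound. Write $|x|=(x^TAx)^{1/2}$. Constants $c,C>0$ do not depend on the stage of the construction.

*Preliminaries.* On a quadratic, the first PCG subiteration is a preconditioned steepest descent step, and later subiterations do not increase the energy norm of the error. So there are $\gamma<1$ and a compact neighborhood $\mathcal N\subset\mathcal S(G)$ of $A$, consisting of admissible matrices, with the following property. A step on a quadratic with Hessian in $\mathcal N$, with preconditioner in $M(\mathcal N)$, multiplies the $|\cdot|$-norm of the error by at most $\gamma$.

Fix $\gamma<\gamma'<\gamma''<1$. Let $\chi$ be a smooth function equal to $1$ on $[0,\gamma']$ and to $0$ on $[\gamma'',\infty)$. Let $\eta>0$ be small.

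*The stages.* We divide the iterates into consecutive stages. At the end of stage $j$ we have a smooth function $f_j$ and a ball $\Omega_j=\{x:|x-c_j|\le\rho_j\}$ such that:

- on $\Omega_j$, $f_j$ is quadratic, with Hessian $A_j\in\mathcal N$ and minimizer $c_j$;
- the last iterate of the stage lies on the boundary of $\Omega_j$;
- no earlier iterate lies in the interior of $\Omega_j$.

Stage $0$ consists of $x^0$ alone, with $f_0(x)=\frac12x^TAx$, $c_0=0$ and a small $\rho_0=|x^0|>0$.

Let $y$ be the iterate following stage $j$, and let $B$ be the preconditioner that produced it. Then $|y-c_j|\le\gamma\rho_j$. Before anything is evaluated at $y$, we choose a diagonal matrix $\Delta$ and a vector $z$, specified below, with

$$\|\Delta\|\le\eta\rho_j,\qquad |z|\le\eta\rho_j^2.$$

Put $A_{j+1}=A_j+\Delta$ and $c_{j+1}=c_j+z$. With $h=x-c_j$, define

$$f_{j+1}(x)=f_j(x)+\chi(|h|/\rho_j)\left(\tfrac12h^T\Delta h-z^TA_{j+1}h\right). \tag{3.2}$$

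The added term vanishes near all earlier iterates, so the run up to $y$ is unchanged. On the ball $|h|\le\gamma'\rho_j$, the function $f_{j+1}$ is quadratic with Hessian $A_{j+1}$ and minimizer $c_{j+1}$. For small $\eta$, this ball contains $\{x:|x-c_{j+1}|\le|y-c_{j+1}|\}$, and hence all subsequent iterates on $f_{j+1}$.

We may therefore end stage $j+1$ at any of these iterates other than $c_{j+1}$, and let $\rho_{j+1}$ be its distance from $c_{j+1}$. Then

$$\Omega_{j+1}\subset\{x:|x-c_j|\le\gamma'\rho_j\},\qquad \rho_{j+1}\le\gamma'\rho_j. \tag{3.3}$$

In particular, all $A_j$ stay in $\mathcal N$ when $\eta$ is small.

Once $\Delta$ is chosen, put $K=B^{-1}A_{j+1}$. The eigenspaces of $K$ are $B$-orthogonal. Choose $z$ so as to lengthen the component of $y-c_j$ in every eigenspace by $c\rho_j^2$. Thus

$$\text{every eigencomponent of }y-c_{j+1}\text{ has norm at least }c\rho_j^2. \tag{3.4}$$

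Suppose an iterate $x$ is reached from $y$ with preconditioner $B$ and a total of $\sigma$ subiterations, spread over any number of steps. Then

$$x-c_{j+1}=q(K)(y-c_{j+1}),\qquad \deg q\le\sigma,\quad q(0)=1. \tag{3.5}$$

Write $y=x^a$. The cost of a stage means the cost of the steps taken from its iterates.

*First variant.* Always take $\Delta=0$. Then every preconditioner equals $M(A)$, and $K$ is a fixed matrix. End the stage at the first $x^b$ with $l_a+\dots+l_b\ge N(A)$. This iterate is reached with fewer than $N(A)$ subiterations. By (3.4), (3.5) and Lemma 3.2,

$$\rho_{j+1}\ge c\rho_j^2.$$

The stage costs at least $N(A)Q_I$.

*Second variant.* Use Lemma 3.3 to choose $\Delta$ so that the $n$ eigenvalues of $K$ are $c\rho_j$-separated. End the stage at the first $x^b$ at which either the preconditioner is rebuilt or $l_a+\dots+l_b\ge n$. Put $\sigma=l_a+\dots+l_{b-1}$, so that $\sigma<n$. By (3.4), (3.5) and Lemma 3.2,

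$$\rho_{j+1}\ge c\rho_j^{2+\sigma}.$$

The stage costs at least $Q_F+(\sigma+1)Q_I$ or at least $nQ_I$.

In both variants, the same estimates show that no iterate of the stage equals $c_{j+1}$. So the run does not stop, and each stage is finite.

*The limit function.* The term added in (3.2) has derivatives of order $i\le3$ bounded by $C\eta\rho_j^{3-i}$, with $C$ independent of $\eta$. It is supported where $f_j$ is quadratic. Hence the third derivatives of all $f_j$ are bounded by $C\eta$, and by (3.3) the $f_j$ converge in $C^2$ to a function $f$.

For small $\eta$ and $\rho_0$, this function is strongly convex and satisfies assertion 1. Its minimizer is $x^*=\lim c_j$, and $\nabla^2f(x^*)=\lim A_j$. The run on $f$ is the one constructed, which proves assertion 2 and convergence. By (3.3), each iterate $x$ of stage $j$ satisfies

$$|x-x^*|\ge(1-\gamma')\rho_j. \tag{3.6}$$

*The efficiency.* Let $v=v_1$ in the first variant and $v=v_2$ in the second. We have shown that $\rho_{j+1}\ge c\rho_j^{\mu_j}$, where $2\le\mu_j\le n+1$ and $\ln\mu_j$ is at most $v$ times the cost of stage $j+1$. For large $C$ it follows that

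$$C-\ln\rho_{j+1}\le\mu_j\,(C-\ln\rho_j).$$

Hence $\ln(-\ln\rho_j)$ is at most a constant plus $v$ times the cost of the stages before $j$. Together with (3.6), this gives $\Gamma\le v$. Choose the variant with the smaller bound. □

Every triple in $T$ contains a pair in $P$, so $|T|\le n|P|$. By (2.5), both $Q_F+Q_I$ and $nQ_I$ are at least $F$. Therefore

$$v_2\le\frac{\ln(n+1)}{F}. \tag{3.7}$$

## 4. The Number of Distinct Eigenvalues

Inequality (3.7) limits expensive rules. To limit cheap ones through $v_1$, we show that they leave many distinct eigenvalues.

DEFINITION 4.1. Let $Z$ be a subgraph of $G$. Its *filled graph* $Z^+$ is obtained by taking the vertices of $Z$ in the order $\prec$ and joining the later neighbors of each into a clique. We call $Z$ *deficient* if some triangle of $Z^+$ is not in $T$.

LEMMA 4.2. *If $G$ contains $\nu$ vertex-disjoint deficient subgraphs, then $N(A)\ge\nu$ for almost every admissible $A\in\mathcal S(G)$.*

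*Proof.* Suppose that $A$ is block diagonal with respect to a partition of the vertices. Induction in (2.1)–(2.3) shows that $M(A)$ is block diagonal too, and that each of its blocks depends only on the corresponding block of $A$.

Let $Z$ be deficient, with adjacency matrix $J$, and consider the block $A_\tau=I-\tau J$. We claim that $M(A_\tau)\ne A_\tau$ for all small $\tau>0$.

Otherwise the two rational functions of $\tau$ agree identically. By uniqueness of the factorization (2.4), the $u_{ij}$ and $\delta_i$ are then those of exact elimination. The off-diagonal entries of $A_\tau$ are nonpositive, so no cancellation occurs: $u_{ij}<0$ on the edges of $Z^+$, and $u_{ij}=0$ elsewhere. In particular, the edges of $Z^+$ belong to $P$. Comparing first-order terms in $\tau$ on an edge of $Z$ gives $\omega=1$. Hence all $r_{ij}$ vanish.

Now take a triangle $\{m,i,j\}$ of $Z^+$ outside $T$, with $m\prec i,j$. By (2.1) and (2.2), $-r_{ij}$ is a sum of nonnegative terms, one of which is $u_{mi}u_{mj}/\delta_m>0$. This contradiction proves the claim.

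Thus the diagonalizable matrix $M(A_\tau)^{-1}A_\tau$ has an eigenvalue different from $1$, and all its eigenvalues tend to $1$ as $\tau\to0$. Place such blocks on the $\nu$ subgraphs, with successively smaller values of $\tau$, and the identity on the remaining vertices. This gives an admissible matrix for which $K=M(A)^{-1}A$ has at least $\nu$ distinct eigenvalues.

At that matrix, $I,K,\dots,K^{\nu-1}$ are linearly independent. Since $K$ is rational in $A$, they are independent for almost every $A$. For admissible $A$ the matrix $K$ is diagonalizable, so independence implies $N(A)\ge\nu$. □

LEMMA 4.3. *If $G$ is complete and $|T|=(1-\theta)\binom n3$, then there are at least $\theta\lfloor n/3\rfloor$ vertex-disjoint deficient subgraphs.*

*Proof.* Choose $\lfloor n/3\rfloor$ disjoint triangles uniformly at random. Each is deficient with probability $\theta$. □

From now on in this section, $G$ is the grid $\{1,\dots,n^{1/d}\}^d$, with edges between points at distance one. Constants depend only on $d$.

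LEMMA 4.4. *Let $d=2$. If a subsquare of side $h\ge100$ contains at most $h^3/32000$ triples of $T$, then it contains at least $h/40$ vertex-disjoint deficient cycles.*

*Proof.* Let $T'$ be the set of triples of $T$ in the subsquare. Choose $z$ uniformly from the concentric real square of side $h/4$. For each even integer $\rho\in[h/8,h/4]$, consider the annulus

$$\{x:\rho-1<\|x-z\|<\rho+1\}.$$

These annuli are disjoint and lie in the subsquare. There are at least $h/16-1$ of them.

For almost every $z$, rounding the points of the circle of radius $\rho$ to the nearest lattice points gives a closed grid walk. This walk lies in the annulus and winds once around $z$. It therefore contains a cycle $Z_\rho$ surrounding $z$, which encloses an area of at least $\pi(h/8-1)^2\ge h^2/25$.

Eliminating a vertex of a cycle leaves a cycle with one vertex fewer. The signed area changes by the signed area of the triangle formed by that vertex and its two neighbors. Consequently the triangles of $Z_\rho^+$ have total area at least $h^2/25$. If $Z_\rho$ is not deficient, they all belong to $T'$.

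Fix a triple $\{u,v,w\}$ spanning a triangle of area $\alpha>0$. If its points lie in a common annulus, then

$$\left(\|z-u\|^2-\|z-v\|^2,\ \|z-u\|^2-\|z-w\|^2\right)\in[-2h,2h]^2.$$

The left side is an affine function of $z$ whose determinant has absolute value $8\alpha$. So $z$ lies in a set of area $2h^2/\alpha$, which has probability at most $32/\alpha$.

The expected total area of the triples of $T'$ lying in a common annulus is therefore at most $32|T'|$. Fix $z$ for which this bound holds and the cycles exist. At most $800|T'|/h^2\le h/40$ of the cycles are not deficient. At least $h/16-1-h/40\ge h/40$ remain. □

In higher dimensions we use routing with bounded congestion, an idea familiar from layout lower bounds [10]. We also need three standard facts:

- a filled graph is chordal [14];
- a chordal graph has a tree decomposition whose bags are cliques [6, Chapter 12];
- every tree decomposition of the $27\times27$ grid has a bag with at least $27$ vertices [6, Chapter 12].

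LEMMA 4.5. *Let $d\ge3$. There are $c_0,h_0>0$ with the following property. Suppose that a subcube of side $h\ge h_0$ contains at most $c_0h^{3d-3}$ triples of $T$, or at most $c_0h^{2d-2}$ pairs of $P$. Then it contains at least $c_0h^{d-1}$ vertex-disjoint deficient subgraphs.*

*Proof.* Let $H$ be the $27\times27$ grid. A *type* is a triple $(v,u,i)$, where $(v,u)$ is an ordered pair of adjacent vertices of $H$ and $1\le i\le d$. Number the types $0,\dots,m-1$. Put $p=\lfloor h/m\rfloor$ and $w=p^{d-1}$.

*Colors.* Place an array of $p^d$ blocks of side $m$ in the subcube, and index it by $\mathbb Z_p^d$. In each block use coordinates in $\{0,\dots,m-1\}^d$. Give the point $x$ the color $x_1$ if $x_1=x_2$, and the color $x_3$ otherwise.

In the first three coordinates, color class $a$ consists of the line $(a,a,\cdot)$ and the off-diagonal points of the plane $x_3=a$. Hence each class is connected within a block. Class $a$ contains the $d$ axis-parallel lines through $(a,\dots,a)$, so it is adjacent to class $a$ in each neighboring block. Two classes $a\ne a'$ of one block are adjacent, through the points $(a',a',a,\dots)$ and $(a'\pm1,a',a,\dots)$.

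*Random subgraphs.* Choose independent uniform points $s_v\in\mathbb Z_p^d$, one for each vertex $v$ of $H$. Let $\ell(v,u,i)$ be the line of blocks in direction $i$ through the point whose first $i-1$ coordinates come from $s_u$ and whose other coordinates come from $s_v$. For fixed $(v,u)$, consecutive lines meet, the first contains $s_v$, and the last contains $s_u$.

Let $\Pi$ be the set of the $w$ points of $\mathbb Z_p^d$ with coordinate sum zero. For $j\in\Pi$ and a type $(v,u,i)$, take the vertices having the color of that type in the blocks of $\ell(v,u,i)+j$. Let $V_v^j$ be the union of these sets over $u$ and $i$.

By the properties of the coloring, $V_v^j$ is connected, and it is adjacent to $V_u^j$ whenever $uv$ is an edge of $H$. All the sets $V_v^j$ are disjoint. Indeed, different types have different colors, and the translates of an axis-parallel line by different elements of $\Pi$ are disjoint. Let $Z_j$ be the subgraph induced by $\bigcup_vV_v^j$.

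*Deficiency.* Take a tree decomposition of $Z_j^+$ into cliques, and replace each vertex of $V_v^j$ by $v$. The result is a tree decomposition of $H$. So some clique meets $V_v^j$ for at least $27$ vertices $v$.

A ball of radius two in $H$ has at most $13$ vertices. Hence three of these vertices, $v_1,v_2,v_3$, have disjoint closed neighborhoods. If $Z_j$ is not deficient, there is thus a triple $\{x_1,x_2,x_3\}\in T$ with $x_t\in V_{v_t}^j$ for $t=1,2,3$. In that case also $\{x_1,x_2\}\in P$.

A fixed grid vertex has one color, and the line of that type is uniformly distributed among $w$ parallel lines. So the vertex belongs to $V_v^j$ with probability at most $1/w$. The sets $V_v^j$ are independent for vertices $v$ with disjoint closed neighborhoods. Let $T'$ and $P'$ be the triples and pairs inside the subcube. A union bound gives

$$\Pr(Z_j\text{ is not deficient})\le\min\left\{\frac{27^6|T'|}{w^3},\ \frac{27^4|P'|}{w^2}\right\}.$$

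For small $c_0$ this is at most $1/2$. Some choice of the points $s_v$ then makes at least $w/2$ of the $Z_j$ deficient. □

Put $W=n^{3-3/d}$. Nested dissection is a complete factorization with $F=O(W)$. Its size is $S=O(n\ln n)$ for $d=2$ and $S=O(W^{2/3})$ for $d\ge3$ [7, 11].

THEOREM 4.6. *For each $d\ge2$ there is $c\in(0,1)$ such that, for every rule on the $d$-dimensional grid and almost every admissible $A$,*

$$N(A)\ge cn\,(n/F)^{1/(2d-3)}\qquad\text{if }F\le cW, \tag{4.1}$$

$$N(A)\ge cn\,(n/S)^{1/(d-2)}\qquad\text{if }d\ge3\text{ and }S\le cW^{2/3}. \tag{4.2}$$

*Both trade-offs are attained, up to constant factors, throughout these ranges.*

*Proof.* For (4.1), put $h=\lceil C(F/n)^{1/(2d-3)}\rceil$ with $C$ large. If $c$ is small, then $h\le n^{1/d}$, and the grid contains at least $n/(2h)^d$ disjoint subcubes of side $h$. At least half of them contain at most

$$2F(2h)^d/n\le2^{d+1}C^{-(2d-3)}h^{3d-3}$$

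triples of $T$. Lemma 4.4 or 4.5 supplies $\Omega(h^{d-1})$ disjoint deficient subgraphs in each of these, and so $\Omega(n/h)$ in all. Lemma 4.2 gives (4.1).

For (4.2), put $h=\lceil C(S/n)^{1/(d-2)}\rceil$. At least half of the subcubes contain at most $2^{d+1}C^{-(d-2)}h^{2d-2}$ pairs of $P$. Conclude in the same way.

For sharpness, cut the grid at spacing $h$ in every direction. Discard the edges between the resulting boxes, and factor each box by nested dissection. Then $F=O(nh^{2d-3})$, and $S=O(nh^{d-2})$ for $d\ge3$. The matrix $A-M(A)$ is supported on $O(n/h)$ vertices, so

$$N(A)\le1+\operatorname{rank}(A-M(A))=O(n/h).\qquad\square$$

## 5. The Best Efficiency

The following lemma is the estimate of [4, Theorem 3.9], adapted to (A3). We include its short proof.

LEMMA 5.1. *Use a complete factorization rule for $G$. Rebuild every $p+1$ steps, and allow $1,2,\dots,2^p$ subiterations in these steps. This algorithm guarantees*

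$$\frac{(p+1)\ln2}{Q_F+2^{p+1}Q_I}. \tag{5.1}$$

*Proof.* Let $\epsilon$ be the error at a rebuild. By (A1) and (A3), $B=\nabla^2f(x^*)+O(\epsilon)$. At an iterate with error $e\le\epsilon$, the spectrum of the preconditioned Hessian is therefore within $O(\epsilon)$ of $1$. A step with $l$ subiterations leaves an error $O(e^2+\epsilon^le)$.

The successive errors are thus $O(\epsilon^2),O(\epsilon^4),\dots,O(\epsilon^{2^{p+1}})$, with constants depending only on $n$, $p$ and $L$. A cycle costs at most the denominator of (5.1). □

THEOREM 5.2. *For the model of Section 2 under (A1)–(A3), the following hold as $n\to\infty$.*

*(1) If $G$ is complete, then*

$$\frac{\Gamma^*(G)}{v_N}=\log_2n-\log_2\ln n+O(1)=\frac{v^*}{v_N}+O(1).$$

*(2) If $G$ is the $d$-dimensional grid, with $d$ fixed, then*

$$\Gamma^*(G)=\begin{cases}\Theta(n^{-3/2}\ln n),&d=2,\\ \Theta(n^{-2}\ln n),&d=3,\\ \Theta(n^{-2}),&d\ge4.\end{cases}$$

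*(3) For $d=2,3$, a rule with $F\le cW$, where $c$ is as in Theorem 4.6, guarantees only $O(1/W)$. Thus the logarithmic gain requires a fixed fraction of the work of nested dissection.*

*Proof.* (1) We first show that, as $a\to\infty$,

$$\max_{\sigma=0,1,\dots}\frac{\ln(2+\sigma)}{1+\sigma/a}=\ln a-\ln\ln a+O(1). \tag{5.2}$$

For the lower estimate, take $\sigma=\lfloor a/\ln a\rfloor$. For the upper estimate, put $\Lambda=\ln a-\ln\ln a$. For large $a$, concavity of the logarithm gives

$$\ln(2+\sigma)\le\ln(a/\Lambda)-1+(2+\sigma)\Lambda/a\le\Lambda(1+\sigma/a).$$

This proves (5.2). By (1.2) it follows that

$$v^*=\frac{6}{n^3}\big(\ln n-\ln\ln n+O(1)\big). \tag{5.3}$$

Lemma 5.1 attains the right side of (5.3) when $2^{p+1}$ is within a factor two of $n/\ln n$.

Conversely, take any rule and write $|T|=(1-\theta)\binom n3$. By (2.5), $Q_I\ge n^2$.

If $\theta\ge1/\ln n$, Lemmas 4.2 and 4.3 provide an admissible $A$ with

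$$v_1\le(3\ln2+o(1))\frac{\ln n}{n^3}.$$

This is smaller than $v^*$ for large $n$.

If $\theta<1/\ln n$, apply (5.2) with $a=|T|/n^2$. We obtain

$$v_2\le\max\left\{\frac{\ln n-\ln\ln n+O(1)}{(1-1/\ln n)\binom n3},\ \frac{\ln(n+1)}{n^3}\right\}=v^*+O(n^{-3}).$$

Theorem 3.4 now proves (1).

(2) and (3). If $F>cW$, then (3.7) gives $v_2=O(W^{-1}\ln n)$. This is the asserted order for $d=2,3$, and it is $o(n^{-2})$ for $d\ge4$.

Suppose that $F\le cW$, and choose $A$ as in Theorem 4.6. By (4.1), $N(A)\ge cW^{1/3}$. Recall that $Q_I\ge S\ge n$. There are three cases.

- If $d=2$, then $N(A)Q_I\ge cn^{3/2}$.
- If $d\ge3$ and $S>cW^{2/3}$, then $N(A)Q_I\ge c^2W\ge c^2n^2$.
- If $d\ge3$ and $S\le cW^{2/3}$, then (4.2) gives $N(A)\ge cn^2/S$, so $N(A)Q_I\ge cn^2$.

Thus $v_1=O(n^{-3/2})$ for $d=2$, and $v_1=O(n^{-2})$ for $d\ge3$. Theorem 3.4 gives (3) and the upper bounds in (2).

For attainment when $d=2,3$, apply Lemma 5.1 to nested dissection, with $2^{p+1}$ of order $n^{1/3}$. The denominator of (5.1) is $O(W)$, and the numerator has order $\ln n$. For $d\ge4$, use the diagonal preconditioner and run PCG to termination. This computes the Newton step in at most $n$ subiterations, at cost $O(n^2)$. □

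*Remark 5.3.* On a grid, consider any rule with $F=O(n)$, such as SSOR or the no-fill incomplete factorization, modified or not. By (4.1) it leaves $\Omega(n)$ distinct eigenvalues for almost every admissible matrix, so it guarantees only $O(n^{-2})$. In the plane this is worse, by a factor of order $\sqrt n$, than Newton's method with a fresh nested dissection at every step.

*Remark 5.4.* For fixed $\omega,\theta_1,\theta_2$ there are finitely many rules, so one matrix $A$ near $I$ serves for all of them. The construction in Theorem 3.4 has $\nabla^2f(x^0)=A$. The upper bounds therefore also hold when the ordering and the pattern are selected from the first Hessian, for example by a drop tolerance, and then kept.

These results concern the asymptotic order of convergence in exact arithmetic. They do not conflict with the usefulness of incomplete factorizations at a fixed accuracy. We have not treated algorithms that keep switching rules, or preconditioners outside Definition 2.1, such as multigrid. It also remains open whether Theorem 5.2(2) holds for the smaller class of functions whose Hessians lie in $\mathcal S(G)$ at every point. Theorem 4.6 and Theorem 5.2(1) are unaffected by this last question.
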